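# How Many Grid Points Does Cross-Validation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization parameter of a classifier is normally chosen on a grid of fixed size, but the known distribution-free guarantees for the cross-validation (CV) error require a grid that grows with the sample size $n$. We determine when this growth is necessary for $\ell_2$-regularized classification with a smooth, Lipschitz, convex loss. The goal is to come within $\varepsilon$ of the smallest CV error in a continuous range, up to a fixed tolerance on the margins. If the loss has no linear piece of nonzero slope at positive margins, then a geometric grid whose size is independent of $n$ and of the dimension suffices for every data set. Logistic regression is an example. If the loss has such a piece, then order $\sqrt n$ points are necessary and sufficient in the worst case, and the same holds for the hinge loss. We also treat Gaussian kernels with an arbitrary metric. In particular, for losses of the first kind, $O(\log^5 n)$ points suffice to tune the regularization parameter and the bandwidth together for the expected CV error, in every dimension.

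## 1 Introduction

A regularization parameter $C$ is usually selected by training at geometrically spaced values and comparing the CV errors. This leaves open the possibility that a much better value lies between two grid points. Shibagaki, Suzuki, Karasuyama and Takeuchi [1] asked how many points are needed to exclude it. They showed that the solution at one value of $C$ confines the solutions at other values to explicit balls, and they derived lower bounds of the CV error along the whole path. The radii of these balls are proportional to the norm of the solution, which can be of order $\sqrt n$. Their guarantee can therefore require order $\sqrt n$ solutions, even when no validation instance is near the decision boundary.

In this paper we show that the answer depends on a simple property of the loss. Call a loss *curved* if it is not affine with nonzero slope on any interval of positive margins. For smooth losses we prove the following dichotomy, in which the range of $C$, the number of folds, the accuracy and the margin tolerance are fixed.

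| Loss | Examples | Worst-case grid size |
|---|---|---|
| curved | logistic; Huber hinge of width at least 1 | $O(1)$ |
| not curved | Huber hinge of width less than 1 | $\Theta(\sqrt n)$ |

The second row also holds for nonsmooth losses, including the hinge loss. In the first row, we assume only that the inputs are bounded and that the folds are drawn at random.

The difficulty is that a model trained at a fixed $C$ may fit each training instance much better than a held-out one, however large $n$ is. Uniform convergence and uniform stability give error terms that do not vanish in this regime. Agreement of two models on the training set therefore need not carry over to held-out instances. Indeed, a loss that is strongly convex around the decision boundary falls in the second row if it has a linear piece far from the boundary. Our proof weights each held-out instance according to the margin it would have if it were added to the training set. We show that these weights are insensitive to the other instances, and we apply uniform convergence only to the difference of the two models.

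Our main contribution is this dichotomy. To our knowledge, it gives the first distribution-free bound on the grid size for the classification CV error that does not grow with $n$. We also address several hyperparameters, which [1] left as future work. For this we prove that a small change of the metric of a Gaussian kernel can be absorbed by positive rescalings of the instances, at a cost that does not depend on the dimension.

**Related works.** Exact regularization paths can have exponentially many pieces [2], and exact minimization of a validation loss over one parameter can be NP-hard [3]. Approximate paths with $O(1/\sqrt\varepsilon)$ points are known when accuracy is measured in the training objective [4, 5]. The work closest to ours, after [1], is that of Ndiaye et al. [6]. They extend these paths to losses such as the logistic loss and convert them into validation guarantees by strong convexity. To control a margin within a constant, that conversion needs a constant gap in an objective of order $n$, so the count again grows with $n$. Uniform results for CV in high dimensions are available for regression with random designs [7, 8], under assumptions on the distribution of the inputs. Paths in a kernel parameter are studied in [9, 10], and the guarantee in [10] concerns the training objective.

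Our proofs borrow the leave-one-out inequality of Jaakkola and Haussler [11], the second-moment argument for stable algorithms [12, 13], and the method of Combes and Thomas [14] for proving decay of inverse matrices.

## 2 Problem Setup

Let $(x_i,y_i)$, $i\in[n]:=\{1,\dots,n\}$, be an arbitrary data set, with $y_i\in\{-1,1\}$ and $x_i$ in the unit ball of a Hilbert space. Put $a_i:=y_ix_i$. For a training set $S\subseteq[n]$, define
$$
w_S:=\arg\min_w F_S(w),\qquad F_S(w):=\frac12\|w\|^2+C\sum_{i\in S}\ell(\langle a_i,w\rangle). \tag{1}
$$
The *margin* of instance $i$ is $z_i(S):=\langle a_i,w_S\rangle$.

Throughout, $\ell:\mathbb R\to[0,\infty)$ is convex, nonincreasing and $G$-Lipschitz, and $\ell(0)>\inf\ell$. Comparison with $w=0$ gives
$$
\|w_S\|^2\le 2Cn\ell(0),\qquad \sum_{i\in S}\ell(z_i(S))\le n\ell(0). \tag{2}
$$

We call $\ell$ *smooth* if its slope $g:=-\ell'$ is $\mu$-Lipschitz for some $\mu$. We say that $\ell$ has a *linear piece* if it is affine with nonzero slope on an open subinterval of $(0,\infty)$, and that it is *curved* otherwise. A smooth loss is curved exactly when $g$ is strictly decreasing on $\{z\ge0:g(z)>0\}$. The logistic loss is curved. The Huber hinge loss of width $\nu$, for which $g(z)=\min\{1,(1-z)_+/\nu\}$, is curved exactly when $\nu\ge1$.

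Each instance is assigned independently and uniformly to one of $k\ge2$ folds. Thus the training set of a fold contains each instance independently with probability $p:=1-1/k\ge1/2$. Let $u_i(C)$ be the margin of instance $i$ under the model trained without its fold. Define
$$
E^\tau(C):=\frac1n\sum_{i\in[n]}I\big(u_i(C)<\tau\big),\qquad E(C):=E^0(C).
$$
Here $E$ is the CV error, and $E^\tau$ also counts correct predictions of margin less than $\tau$.

The parameter ranges over $[C_l,C_u]$. We write
$$
\bar C:=\max\{1,C_u\},\qquad W:=1+\log(C_u/C_l).
$$
A *geometric grid* consists of points equally spaced in $\log C$, including both endpoints. Unless stated otherwise, the constants in $O(\cdot)$ and $\lesssim$ depend only on $\ell$.

We consider two problems. The first is to find the smallest size $T_n(\varepsilon,\tau)$ of a set $\mathcal G\subset[C_l,C_u]$ such that every data set of size $n$ satisfies
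$$
\mathbb E\Big[\Big(\min_{C\in\mathcal G}E(C)-\min_{C\in[C_l,C_u]}E^\tau(C)\Big)_+\Big]\le\varepsilon. \tag{3}
$$
The expectation is over the folds, and both minima are taken after the folds are drawn. The tolerance $\tau$ cannot be set to zero (Remark 6). The second problem is to obtain a similar guarantee when a Gaussian kernel is tuned together with $C$.

## 3 CV error lower bounds that do not depend on the sample size

We first compare the margins of two nearby models, and then deduce a lower bound along the whole path.

### 3.1 Score bounds

The first lemma follows from the ball in [1].

**Lemma 1.** *Let $w,w'$ solve (1) for the same $S$ and for $C,C'\le\bar C$ with $|\log(C'/C)|\le\delta\le1$. Let $F_S$ be the objective for $C$. Then*
$$
\|w'-w\|\lesssim\delta\sqrt{\bar Cn},\qquad F_S(w')-F_S(w)\lesssim\delta^2Cn .
$$

*Proof.* The vectors $-w/C$ and $-w'/C'$ are subgradients of the total loss at $w$ and $w'$. Hence $\langle w'-w,\,w'-(C'/C)w\rangle\le0$, which gives $\|w'-w\|\le2\delta\|w\|$. If $F'_S$ is the objective for $C'$, then
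$$
F_S=(C/C')F'_S+\tfrac12(1-C/C')\|\cdot\|^2 .
$$
Since $w'$ minimizes $F'_S$, we get $F_S(w')-F_S(w)\le\delta\,\big|\|w'\|^2-\|w\|^2\big|\lesssim\delta^2\|w\|^2$. Now use (2). ∎

Keeping every margin within $\tau$ in this way requires $\delta$ of order $\tau/\sqrt{\bar Cn}$. We will show that a step independent of $n$ controls most held-out margins.

Fix a threshold $b\in\mathbb R$ and $\tau\in(0,1]$. Consider two problems of the form (1), given by $(C,(a_i))$ and $(C',(a'_i))$. Their feature vectors may lie in different Hilbert spaces. We say that the second is **$\rho$-close** to the first if, for every $S$, there is a vector $\Delta$ such that
$$
F_S(w_S+\Delta)\le F_S(w_S)+\rho Cn \tag{4}
$$
and, for all $i\in[n]$,
$$
z'_i(S)\ge b+\tau/2\quad\Longrightarrow\quad\langle a_i,w_S+\Delta\rangle\ge b+\tau/4. \tag{5}
$$
The two problems in Lemma 1 are $O(\delta^2)$-close in either order, with $\Delta$ the difference of their solutions.

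For a smooth loss with $g(b)>0$, put $g_b:=g(b)/(1+\mu\bar C)$ and
$$
\kappa(b,\tau):=\min\Big\{1,\ \ g(b+\tfrac\tau2)-g(b+\tau),\ \inf_{z\ge b,\ g(z)\ge g_b/2}\big(g(z)-g(z+\tfrac\tau{16})\big)\Big\}. \tag{6}
$$
Since $g(z)\to0$ as $z\to\infty$, the infimum is over a compact interval. Thus $\kappa(0,\tau)>0$ whenever $\ell$ is curved and $g(\tau)>0$. For the logistic loss and for Huber hinge losses of width at least 1, we have $\kappa(0,\tau)\gtrsim\tau/\bar C$.

**Lemma 2.** *Let $\ell$ be smooth and let $\kappa=\kappa(b,\tau)>0$. For $\alpha\in(0,1]$, put*
$$
\delta_0:=\alpha^2\kappa\tau/\bar C .
$$
*Fix vectors $(a_i)$ and $(a'_i)$ of norm at most 1, and $J\le\delta_0^2\bar Cn/\tau^2$ pairs $C_j,C'_j\le\bar C$. Suppose that $(C'_j,(a'_i))$ is $\delta_0^2$-close to $(C_j,(a_i))$ for each $j$. Denote the margins of these two problems by $z'_{j,i}$ and $z_{j,i}$, respectively. If $S$ contains each instance independently with probability $p\in[1/2,1)$, then*
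$$
\mathbb E\max_{j\in[J]}\#\big\{i\notin S:\ z_{j,i}(S)<b,\ \ z'_{j,i}(S)\ge b+\tau\big\}\lesssim\alpha n .
$$

The proof is given in Appendix A. The lemma allows order $n$ pairs, while Lemma 1 reduces the whole range of $C$ to order $\sqrt n$ values. This is what makes the next bound uniform in $C$.

### 3.2 CV error bounds

**Theorem 3.** *Let $\ell$ be smooth and curved, and let $\varepsilon,\tau\in(0,1]$ with $g(\tau)>0$. Put*
$$
T_0:=c_\ell\,\frac{Wk^2\bar C}{\varepsilon^2\,\tau\,\kappa(0,\tau)},
$$
*where $c_\ell$ is a sufficiently large constant. Let $\mathcal G$ be a geometric grid with $T\ge T_0^2$ points. If $n\ge T_0^4$, then $T\ge T_0$ is enough. There is a map $C\mapsto[C]\in\mathcal G$ such that every data set of size $n$ satisfies*
$$
E^{2\tau}(C)\ \ge\ E([C])-\xi\qquad\text{for all }C\in[C_l,C_u],
$$
*where $\xi\ge0$ depends on the data and the folds, and $\mathbb E\xi\le\varepsilon$.*

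*Proof.* In Lemma 2, take $b=0$ and let $\alpha$ be a small constant times $\varepsilon/k$. Then $T_0=c'W/\delta_0$, where $c'$ can be made as large as we wish. Put $m:=\sqrt{\bar Cn}/\tau$.

By Lemma 1, there is an integer $J=O(Wm)$ with the following property. On any geometric grid of at least $J$ points, every $C$ has a grid point $C'$ at which all margins, for all $S$, are within $\tau$ of those at $C$. If $T\ge J$, the theorem follows with $\xi=0$.

Otherwise, either $T_0^2<J$ or $n\ge T_0^4$. In both cases $m\gtrsim T_0^2/W=c'^2W/\delta_0^2$. For large $c'$ this gives
$$
J\le\delta_0^2m^2=\delta_0^2\bar Cn/\tau^2 .
$$
Let $C'_1,\dots,C'_J$ be the geometric grid of $J$ points, and let $C_j$ be the point of $\mathcal G$ nearest to $C'_j$ on the logarithmic scale. Then $|\log(C'_j/C_j)|\le2\delta_0/c'$, so these pairs are $\delta_0^2$-close by Lemma 1.

Apply Lemma 2 to each fold, and let $n\xi$ be the sum of the $k$ maxima. Its expectation is $O(k\alpha n)$, so $\mathbb E\xi\le\varepsilon$. Given $C$, choose $C'_j$ as in the property above and set $[C]:=C_j$. An instance with $u_i(C_j)<0$ and $u_i(C)\ge2\tau$ has $u_i(C'_j)\ge\tau$. There are at most $n\xi$ such instances. ∎

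For the logistic loss, $T_0=O\big(Wk^2\bar C^2/(\varepsilon\tau)^2\big)$. For this loss we can also control the predicted probabilities, and then no margin tolerance is needed. Let $\sigma(z):=1/(1+e^{-z})$.

**Corollary 4.** *For the logistic loss and $\varepsilon\in(0,1]$, there is a geometric grid $\mathcal G$ of size polynomial in $Wk\bar C/\varepsilon$ with the following property. For every $n$ there is a map $C\mapsto[C]\in\mathcal G$ such that every data set of size $n$ satisfies*
$$
\mathbb E\sup_{C\in[C_l,C_u]}\frac1n\sum_{i\in[n]}\big|\sigma(u_i(C))-\sigma(u_i([C]))\big|\le\varepsilon .
$$
*In particular, the best cross-validated Brier score on the grid is within $2\varepsilon$, in expectation, of the best in the whole range.*

*Proof.* Let $Q:=\lceil6/\varepsilon\rceil$, $\tau:=1/Q$ and $b_r:=\sigma^{-1}(r/Q)$ for $0<r<Q$. If $\sigma(u')-\sigma(u)>2/Q$, then $u<b_r$ and $u'>b_{r+1}\ge b_r+\tau$ for some $r$.

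Since $-g'=g\sigma$ and $g(b_r),\sigma(b_r)\ge1/Q$, we have $\kappa(b_r,\tau)\gtrsim1/(Q^3\bar C)$. Repeat the proof of Theorem 3 for each threshold $b_r$ and for both orders of the pairs, with $\alpha$ a small constant times $\varepsilon/(kQ)$. The instances counted by Lemma 2 contribute at most $\varepsilon/2$ in expectation. Each other instance has a difference of at most $2/Q+\tau\le\varepsilon/2$. ∎

## 4 The number of grid points

We now answer the two problems of §2.

### 4.1 Problem 1: Tuning the regularization parameter

**Theorem 5.** *Fix $k\ge2$.*

*(i) If $\ell$ is smooth and curved, then $\sup_nT_n(\varepsilon,\tau)<\infty$ for every range $[C_l,C_u]$ and all $\varepsilon,\tau>0$.*

*(ii) If $\ell$ has a linear piece, whether or not it is smooth, then there are a range $[C_l,C_u]$ and $\tau_0>0$ such that*
$$
T_n(\varepsilon,\tau)=\Theta(\sqrt n)\qquad(n\to\infty)
$$
*for all fixed $0<\varepsilon<1/(8k)$ and $0<\tau\le\tau_0$. For the hinge loss and for Huber hinge losses of width less than 1, every range with $C_l<C_u$ and $C_u>2$ has this property.*

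Part (i) follows from Theorem 3, because $E^\tau$ is nondecreasing in $\tau$. The upper bound in (ii) follows from Lemma 1. The lower bound is proved in Appendix B. It holds even for random grids and for grids that depend on the data set, provided that they do not depend on the folds. Thus the worst-case order obtained from the ball in [1] is optimal for the hinge loss, and too large by a factor of order $\sqrt n$ for the logistic loss.

**Remark 6.** Part (i) is false for $\tau=0$. For every smooth curved loss, every range with $C_l<C_u$ and every $\varepsilon<1/(8k)$, no finite grid satisfies (3) with $\tau=0$ when $n$ is large. This is shown at the end of Appendix B.

### 4.2 Problem 2: Tuning a Gaussian kernel as well

Now let the inputs be arbitrary points of $\mathbb R^d$. For a positive definite matrix $\Gamma$, we use (1) in the feature space of the Gaussian kernel, whose kernel matrix is
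$$
(K_\Gamma)_{ij}:=\exp\big(-(x_i-x_j)^\top\Gamma(x_i-x_j)\big).
$$
The choice $\Gamma=\gamma I$ gives one bandwidth, and diagonal $\Gamma$ gives one bandwidth per feature.

Nearby bandwidths need not give comparable kernel matrices. Take $m$ copies of the origin and $m$ orthonormal vectors. Let $v$ equal $1/(em)$ on the former and $-1/m$ on the latter. Then
$$
v^\top(K_I+I)v\le3/m,\qquad v^\top K_{\gamma I}v\ge(e^{-\gamma}-e^{-1})^2 .
$$
So comparison within a constant factor requires $|\gamma-1|=O(m^{-1/2})$. The next lemma removes this obstruction by a diagonal rescaling. Such a rescaling suits classification because it preserves the sign of every margin.

**Lemma 7.** *There is an absolute constant $c$ with the following property. Let $x_1,\dots,x_n\in\mathbb R^d$, $\eta\in(0,1]$ and $\Lambda:=c\log^5(en/\eta)$. Suppose that $e^{-\delta}\Gamma\preceq\Gamma'\preceq e^\delta\Gamma$ with $0<\delta\le1/\Lambda$. Then there is a diagonal matrix $D$ with diagonal entries in $[1-\Lambda\delta,1]$ such that*
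$$
DK_{\Gamma'}D\preceq K_\Gamma+\eta I .
$$

The proof is given in Appendix C. We now write $E^\tau(C,\Gamma)$ for the CV error with margin tolerance $\tau$.

**Theorem 8.** *Let $\ell,\varepsilon,\tau$ be as in Theorem 3. For a sufficiently small constant $c'_\ell>0$, put*
$$
\delta_1:=c'_\ell\Big(\frac{\varepsilon^2\tau\,\kappa(0,\tau)}{k^2\bar C}\Big)^2,\qquad \delta:=\frac{\delta_1}{\log^5(en/\delta_1)} .
$$
*If $C,C'\le C_u$, $|\log(C'/C)|\le\delta_1$ and $e^{-\delta}\Gamma\preceq\Gamma'\preceq e^\delta\Gamma$, then every data set in every dimension satisfies*
$$
\mathbb E\,E(C,\Gamma)\le\mathbb E\,E^\tau(C',\Gamma')+\varepsilon .
$$

*Proof.* Apply Lemma 7 with $\eta:=\delta_1^2/(1+2\bar Cn\ell(0))$. The diagonal entries $d_i$ of $D$ lie in $[1-O(\delta_1),1]$. Fix $S$, and let $w'$ be the solution for $(C',\Gamma')$. The labels only conjugate both kernel matrices by a diagonal sign matrix. Hence, for every $v\in\mathbb R^n$,
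$$
\Big|\sum_iv_id_iz'_i(S)\Big|\le\|w'\|\Big(\Big\|\sum_iv_ia_i\Big\|^2+\eta\|v\|^2\Big)^{1/2}.
$$
By the Riesz representation theorem, there are $\tilde w$ and $r\in\mathbb R^n$ such that
$$
\|\tilde w\|^2+\|r\|^2\le\|w'\|^2,\qquad d_iz'_i(S)=\langle a_i,\tilde w\rangle+\sqrt\eta\,r_i .
$$
By (2), $|\sqrt\eta\,r_i|\le\delta_1$. Therefore $\Delta:=\tilde w-w_S$ satisfies (5) with $b=0$.

Convexity and nonnegativity give $\ell(d_iz)\le\ell(z)+(1-d_i)\ell(0)$. Using also the Lipschitz bound and (2), we obtain
$$
F_S(\tilde w)\le\min F'_S+O(\delta_1Cn).
$$
Exchanging the two problems gives $\min F'_S\le\min F_S+O(\delta_1Cn)$. So (4) holds with $\rho=O(\delta_1)$.

Let $\alpha$ be a small constant times $\varepsilon/k$, and choose $c'_\ell$ so that $\rho\le\delta_0^2/32$. If $\delta_0^2\bar Cn\ge\tau^2$, apply Lemma 2 with $J=1$ to each fold. Otherwise, strong convexity gives $\|\Delta\|^2\le2\rho\bar Cn<\tau^2/16$. By (5), no instance can then have both $z_i(S)<0$ and $z'_i(S)\ge\tau$. ∎

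Consequently, when $\varepsilon$, $\tau$, $k$ and the ranges are fixed, a product grid of $O(\log^5n)$ points suffices to tune $(C,\gamma)$ for the expected CV error. Each further bandwidth multiplies the count by $O(\log^5n)$. Here the expectation over folds is taken before the minimum, so the criterion is the one estimated by repeated CV.

## 5 Conclusions and future works

For smooth Lipschitz losses, the worst-case number of grid points needed in CV is either bounded in $n$ or of order $\sqrt n$. The presence of a linear piece at positive margins decides which case occurs. In the bounded case, tuning a Gaussian bandwidth for the expected CV error costs a further polylogarithmic factor.

The dependence on $n$ in Theorem 5 is sharp, but we do not claim this for the other parameters or for the power of the logarithm in Theorem 8. Our constants are too large to recommend a particular grid in practice. The positive results do not cover curved losses with kinks or non-Lipschitz losses such as the squared hinge. The lower bound does not cover adaptive search. It also remains open whether Theorem 8 holds uniformly over the hyperparameters for a single draw of the folds.

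## Appendix A. Proof of Lemma 2

Write $s_i:=I(i\in S)$ and $\Delta_i:=\langle a_i,\Delta\rangle$. We begin with three facts.

First, stationarity of $w_S$ gives
$$
F_S(w_S+\Delta)-F_S(w_S)=\tfrac12\|\Delta\|^2+C\sum_{i\in S}B\big(z_i(S)+\Delta_i,\,z_i(S)\big), \tag{7}
$$
where
$$
B(t,z):=\int_z^t\big(g(z)-g(r)\big)\,dr\ \ge\ \frac{(g(t)-g(z))^2}{2\mu}.
$$

Second, fix $R\subseteq[n]$ and $\lambda$-Lipschitz functions $\phi_i$. Symmetrization and the contraction inequality [15, Lemma 26.9] give
$$
\mathbb E\sup_{\|w\|\le r}\sum_{i\in R}(p-s_i)\phi_i(\langle a_i,w\rangle)\le2\lambda r\sqrt{|R|}. \tag{8}
$$
Use $1=s_i/p+(p-s_i)/p$, then (2), and then (8) with $\phi_i=\ell$. This yields
$$
\mathbb E\sup_{C\le\bar C}\sum_{i\in[n]}\ell(z_i(S))\lesssim\sqrt{\bar C}\,n. \tag{9}
$$

The third fact describes the addition of one instance. Its first part is a form of the inequality in [11].

**Proposition 9.** *Let $m\notin S$, $z_i:=z_i(S)$ and $z_i^+:=z_i(S\cup\{m\})$. Then*
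$$
z_m\le z_m^+\le z_m+Cg(z_m^+),\qquad\sum_{i\in S}\big(g(z_i^+)-g(z_i)\big)^2\le\mu CG^2 .
$$

*Proof.* Subtract the two stationarity equations and take the inner product with $v:=w_{S\cup\{m\}}-w_S$. We get
$$
\|v\|^2+C\sum_{i\in S}\big(g(z_i)-g(z_i^+)\big)(z_i^+-z_i)=Cg(z_m^+)(z_m^+-z_m).
$$
Each summand is at least $(g(z_i^+)-g(z_i))^2/\mu$. Hence $0\le z_m^+-z_m\le\|v\|\le Cg(z_m^+)$, and the right side is at most $C^2G^2$. ∎

*Proof of Lemma 2.* We omit the index $j$ when a single pair is considered.

**Step 1: weights.** Let $\chi,\chi',\omega:\mathbb R\to[0,1]$ have the following values, with linear interpolation in between:

- $\chi(t)=0$ for $t\le g_b-\kappa$, and $\chi(t)=1$ for $t\ge g_b$.
- $\chi'(t)=1$ for $t\le g(b+\tau)$, and $\chi'(t)=0$ for $t\ge g(b+\tau)+\kappa$.
- $\omega(t)=0$ for $t\le\tau/8$, and $\omega(t)=1$ for $t\ge\tau/4$.

Define
$$
h_i:=\chi\big(g(z_i(S\cup\{i\}))\big)\ \chi'\big(g(z'_i(S\cup\{i\}))\big).
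$$
The weight $h_i$ does not depend on $s_i$. Let $\Delta$ satisfy (4) and (5) with $\rho=\delta_0^2$. By (7),
$$
\|\Delta\|\le r:=\delta_0\sqrt{2\bar Cn}.
$$

Suppose that $i\notin S$ is counted in the lemma, and put $\hat g:=g(z_i(S\cup\{i\}))$. Proposition 9 gives
$$
\hat g\ge g(b+\bar C\hat g)\ge g(b)-\mu\bar C\hat g,
$$
so $\hat g\ge g_b$. It also gives $z'_i(S\cup\{i\})\ge b+\tau$. Finally, (5) gives $\Delta_i>\tau/4$. Therefore $h_i\,\omega(\Delta_i)=1$.

**Step 2: training instances.** Suppose that $i\in S$ and $h_i\omega(\Delta_i)>0$, and write $z_i=z_i(S)$. Taking $z$ with $g(z)=g_b/2$ in (6) shows that $\kappa\le g_b/2$. Hence $g(z_i)>g_b/2$. Also $g(z'_i(S))<g(b+\tau/2)$, so (5) gives $z_i+\Delta_i\ge b+\tau/4$.

With $z^\circ:=\max\{z_i,b\}$, we thus have $g(z^\circ)\ge g_b/2$ and $z_i+\Delta_i\ge z^\circ+\tau/8$. It follows that
$$
B(z_i+\Delta_i,z_i)\ge\int_{z^\circ+\tau/16}^{z^\circ+\tau/8}\big(g(z^\circ)-g(t)\big)\,dt\ge\frac{\kappa\tau}{16}.
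$$
By (4) and (7),
$$
\sum_{i\in S}h_i\omega(\Delta_i)\le\frac{16\delta_0^2n}{\kappa\tau}\le16\alpha n .
$$

Let $j(S)$ attain the maximum in the lemma. For this pair, put
$$
Y:=\sum_{i\in[n]}(p-s_i)h_i\omega(\Delta_i).
$$
Since $1-s_i=(p-s_i)/p+s_i(1-p)/p$, the maximum is at most $Y/p+16\alpha n$. It remains to prove $\mathbb EY\lesssim\alpha n$.

**Step 3: a random block.** Let $R$ contain each instance with probability $q:=\alpha^2\kappa^2/\bar C$, independently of each other and of $S$. Define
$$
\bar h_i:=\chi\big(g(z_i(S\cup R))\big)\,\chi'\big(g(z'_i(S\cup R))\big),\qquad H_i:=|h_i-\bar h_i| .
$$
The weights $\bar h_i$ do not depend on $(s_m)_{m\in R}$. Restricting the sum in $Y$ to $R$ multiplies its expectation by $q$. Therefore
$$
q\,\mathbb EY\le\mathbb E\max_j\Phi_j+\frac1p\,\mathbb E\max_j|\Psi_j|+\frac1p\,\mathbb E\sum_{i\in R\cap S}H_i . \tag{10}
$$
The last sum is taken for the pair $j(S)$. The other two terms are defined, for the pair $j$, by
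$$
\Phi_j:=\sup_{\|v\|\le r}\sum_{i\in R}(p-s_i)\bar h_i\,\omega(\langle a_i,v\rangle),\qquad
\Psi_j:=\sum_{i\in R}(p-s_i)H_i .
$$
We show that each term in (10) is $O(q\alpha n)$. The hypothesis on $J$ can be written as $J\le\alpha^2qn$.

**Step 4: the first term.** Condition on $R$ and on $(s_i)_{i\notin R}$. By (8), the mean of $\Phi_j$ is at most $16r\sqrt{|R|}/\tau$. Changing one $s_i$ with $i\in R$ changes $\Phi_j$ by at most 1. By the Efron–Stein inequality [16, Chapter 3], its variance is at most $|R|$. Hence
$$
\mathbb E\max_j\Phi_j\lesssim\frac{r\sqrt{qn}}\tau+\sqrt{Jqn}\lesssim q\alpha n .
$$

**Step 5: the second term.** Fix $j$ and $R$. Let $\partial_m$ denote the change in a function when $s_m$ goes from 0 to 1. For $i\in R$, the quantity $H_i$ does not depend on $s_i$. For distinct $i,m\in R$, conditioning on all other indicators gives
$$
\mathbb E\big[(p-s_i)(p-s_m)H_iH_m\big]=p^2(1-p)^2\,\mathbb E[\partial_mH_i\,\partial_iH_m].
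$$
Since $|\partial_mH_i|\le|\partial_mh_i|$, we obtain
$$
\mathbb E[\Psi_j^2\mid R]\le|R|+\sum_{i,m\in R,\ i\ne m}\mathbb E(\partial_mh_i)^2 .
$$

The quantity $\partial_mh_i$ does not depend on $s_i$, and $\chi,\chi'$ are $1/\kappa$-Lipschitz. For each $m$, Proposition 9 therefore gives
$$
\sum_{i\ne m}\mathbb E(\partial_mh_i)^2=\frac1p\,\mathbb E\sum_{i\ne m}s_i(\partial_mh_i)^2\lesssim\frac{\bar C}{\kappa^2}.
$$
Averaging over $R$ gives $\mathbb E\Psi_j^2\lesssim qn+q^2n\bar C/\kappa^2\lesssim qn$. Thus $\mathbb E\max_j|\Psi_j|\lesssim\sqrt{Jqn}\le q\alpha n$.

**Step 6: the third term.** Condition on $S$ and $R\setminus S$. This determines $j(S)$ and all $H_i$, while $R\cap S$ is still a sample of $S$ with rate $q$. Hence
$$
\mathbb E\sum_{i\in R\cap S}H_i=q\,\mathbb E\sum_{i\in S}H_i\le q\sqrt n\,\Big(\mathbb E\sum_{i\in S}H_i^2\Big)^{1/2}.
$$
For either problem in the pair $j(S)$,
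$$
F_S(w_{S\cup R})\le F_{S\cup R}(w_{S\cup R})\le F_S(w_S)+C\sum_{i\in R\setminus S}\ell(z_i(S)).
$$
Together with (7), this implies
$$
\sum_{i\in S}\big(g(z_i(S\cup R))-g(z_i(S))\big)^2\le2\mu\sum_{i\in R\setminus S}\ell(z_i(S)).
$$
Average over $R$ with $S$ fixed, and then use (9). We obtain
$$
\mathbb E\sum_{i\in S}H_i^2\lesssim q\sqrt{\bar C}\,n/\kappa^2\le\alpha^2n .
$$
The third term of (10) is therefore $O(q\alpha n)$, which completes the proof. ∎

## Appendix B. Proof of the lower bound in Theorem 5

In this appendix, constants may depend on $\ell$, $k$ and the range, but not on $n$.

**Choice of the range.** For $\lambda>0$, let $P_\lambda(u)$ minimize $\frac12(z-u)^2+\lambda\ell(z)$ over $z$. The map $u\mapsto(P_\lambda(u)-u)/\lambda$ is $1/\lambda$-Lipschitz. Put $\psi(\lambda):=P_\lambda(0)/\lambda$. This function is continuous, positive and at most $G$. It tends to 0 as $\lambda\to\infty$, because $P_\lambda(0)^2\le2\lambda\ell(0)$.

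We need an open interval $\mathcal I$ on which $\ell$ has constant slope $-g_*<0$, and numbers $h\in[0,\frac12]$ and $h'\in(0,\frac12]$, such that
$$
Chg_*\in\mathcal I\ \text{ for all }C\in[C_l,C_u],\qquad\psi(C_lh')>\psi(C_uh'). \tag{11}
$$
Given a linear piece $\mathcal I\subset(0,\infty)$, choose $m>0$ and $\theta>1$ with $[m,\theta m]\subset\mathcal I$. Some $\lambda$ satisfies $\psi(\lambda)>\psi(\theta\lambda)$. Then (11) holds with
$$
C_l=2\max\{\lambda,m/g_*\},\qquad C_u=\theta C_l,\qquad h=\frac m{C_lg_*},\qquad h'=\frac\lambda{C_l}.
$$

For the Huber hinge loss of width $\nu<1$, and for the hinge loss with $\nu=0$, we have $\psi(\lambda)=\min\{1,1/(\nu+\lambda)\}$. Thus (11) holds with $\mathcal I=(-\infty,1-\nu)$, $h=0$ and $h'=\frac12$ whenever $C_l<C_u$ and $C_u>2$.

Choose $t_0>0$ such that $[C_lhg_*-2t_0,\ C_uhg_*+2t_0]\subset\mathcal I$. Put
$$
\beta^2:=\frac{t_0}{C_uG},\qquad\tau_0:=\frac{\beta^2C_lg_*}4\le t_0 .
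$$

**The data.** Let $e_0,e_1,e'_1,\dots,e'_n$ be orthonormal, and let $A$ be a large constant. We use three groups, of sizes $n_+$, $n_-$ and $n_0$:
$$
a_i=\frac\beta{\sqrt n}e_0\pm\frac12e_1+\sqrt h\,e'_i\quad(\text{groups }\pm),\qquad
a_i=-\frac A{\sqrt n}e_1+\sqrt{h'}\,e'_i\quad(\text{group }0).
$$
These vectors have norm at most 1 for large $n$. Take $n_0:=\lfloor n/(8k)\rfloor$. Split the other instances so that
$$
\frac{g_*}2(n_+-n_-)=\frac{An_0}{\sqrt n}\cdot\frac{\psi(C_lh')+\psi(C_uh')}2+O(1).
$$
Then $n_\pm=(n-n_0)/2+O(\sqrt n)$.

For a given fold, let $N_+,N_-,N_0$ be the numbers of training instances in the three groups. With probability $1-o(1)$, every fold has $N_++N_-\ge n/4$ and holds out $(n-n_0)/(2k)+o(n)$ instances of each of the groups $\pm$. We use these estimates below. Define
$$
Z(C):=\frac{g_*}2(N_+-N_-)-\frac{AN_0}{\sqrt n}\,\psi(Ch').
$$

**The solution.** Stationarity reads $w_S=C\sum_{i\in S}g_ia_i$ with $g_i\in-\partial\ell(z_i)$. Put
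$$
t:=\frac{\beta\langle e_0,w_S\rangle}{\sqrt n}\in[0,t_0],\qquad v:=\frac{\langle e_1,w_S\rangle}2 .
$$
In the groups $\pm$, held-out instances have margin $t\pm v$, and training instances have margin $z_i=t\pm v+Chg_i$. Given $t$ and $v$, this last equation determines $z_i$ by monotonicity of $\partial\ell$. We record three consequences.

(a) If $|v|\le t_0$, then $g_i=g_*$ in the groups $\pm$, and so $t\ge\tau_0$. In group 0, the Lipschitz bound above gives $g_i=\psi(Ch')+O(n^{-1/2})$. The $e_1$ coordinate of stationarity becomes $2v/C=Z(C)+O(1)$. Hence $|Z(C)|\le c_1$ for a constant $c_1$.

(b) If $|v|>t_0$, one of the groups $\pm$ has negative held-out margins, and the other has held-out margins above $\tau_0$.

(c) If $Z(C)=0$, then $v=0$. Indeed, taking $g_i=g_*$ in the groups $\pm$ and $g_i=\psi(Ch')$ in group 0 satisfies stationarity.

**The grid misses the best value.** The count $N_+$ is binomial and independent of $N_-$ and $N_0$. Its largest point probability is $O(n^{-1/2})$. Thus $\mathbb P(|Z(C)|\le c_1)=O(n^{-1/2})$, uniformly in $C$.

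Let $|\mathcal G|\le c_2\sqrt n$ with $c_2$ small. With probability at least $0.9-o(1)$, case (b) holds in every fold at every grid point. Then
$$
\min_{C\in\mathcal G}E(C)\ge\frac{n-n_0}{2n}-o(1).
$$

Now consider the first fold. The means of $Z(C_l)$ and $Z(C_u)$ have opposite signs. For large $n$, their absolute values are at least $c_3A\sqrt n$, where $c_3>0$ does not depend on $A$. Their variances are at most $G^2(n+A^2)$. For large $A$, Chebyshev's inequality and continuity show that $Z$ has a zero $C^*$ in the range with probability at least $0.9$.

At $C^*$, both groups $\pm$ have held-out margins at least $\tau_0$ in the first fold, by (c) and (a). In every other fold at least one of them does, by (a) and (b). Therefore
$$
E^{\tau_0}(C^*)\le\frac{n_0}n+\Big(1-\frac1k\Big)\frac{n-n_0}{2n}+o(1).
$$
With probability at least $1/2$, the difference in (3) is thus at least
$$
\frac{15}{32k}-\frac1{8k}-o(1)\ge\frac1{4k}.
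$$
So (3) fails for $\varepsilon<1/(8k)$ and $\tau\le\tau_0$. ∎

*Proof of Remark 6.* For a smooth curved loss, $\psi$ is strictly decreasing. Use the same data with $\beta=h=0$, $h'=\frac12$ and $g_*=g(0)$. Now $v=0$ if and only if $Z(C)=0$. The held-out margins of the groups $\pm$ are $\pm v$. One group is therefore misclassified unless $v=0$, in which case neither is, since a zero margin counts as correct, as in [1].

Given a finite grid, perturb $A$ slightly with the group sizes fixed. By avoiding finitely many values, we ensure that $Z$ is nonzero at every grid point for all counts with $N_0>0$. The zero $C^*$ still exists with probability at least $0.9$, and the last computation applies with $\tau_0=0$. ∎

## Appendix C. Proof of Lemma 7

Notation in this appendix is local, and all constants are absolute. After a linear change of coordinates, we may write $K_\Gamma=K$ and $K_{\Gamma'}=K'$, where
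$$
K_{ij}=e^{-\|x_i-x_j\|^2/2},\qquad K'_{ij}=e^{-(x_i-x_j)^\top(I+tU)(x_i-x_j)/2}.
$$
Here $t=2\delta$, and $U$ is symmetric with $\|U\|\le1$. Put
$$
L:=\log(en/\eta),\qquad M:=K+\eta I,\qquad r_{ij}:=\|x_i-x_j\|,\qquad R:=2000L^2 .
$$
A *ball* is an index set $\{i:r_{ij}\le R\}$ for some $j$. We first show that it suffices to compare matrices on balls.

**Proposition 10.** *Let $B$ be real symmetric with $|B_{ij}|\le e^{-r_{ij}^2/4}$. Suppose that $|v^\top Bv|\le v^\top Mv$ for all real $v$ supported on a ball. Then $B\preceq2M$.*

*Proof.* Fix $\lambda\in[0,1]$ and put $P:=2M-\lambda B$. Then $|P_{ij}|\le5e^{-r_{ij}^2/4}$. On each ball $J$, the principal submatrices satisfy $M_J\preceq P_J\preceq3M_J$. We claim that
$$
|(P_J^{-1})_{ij}|\le\frac2\eta\,e^{-r_{ij}/(400L)}. \tag{12}
$$

Fix a unit vector $u$ and let $X:=\operatorname{diag}(u^\top x_i)_{i\in J}$. For complex $v$ and a standard Gaussian vector $\xi$,
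$$
v^*K_Jv=\mathbb E\Big|\sum_{j\in J}v_je^{\mathrm i\xi^\top x_j}\Big|^2 .
$$
For real $\zeta$, replacing $v$ by $e^{\mathrm i\zeta X}v$ shifts the mean of $\xi$ to $\zeta u$. Outside an event of probability at most $e^{-L}$ under the shifted law, the density ratio is at most
$$
e^{\zeta^2/2+|\zeta|\sqrt{2L}}\le e^{1+L\zeta^2}.
$$
The exceptional event contributes at most $ne^{-L}\|v\|^2\le\eta\|v\|^2$. Hence $e^{-\mathrm i\zeta X}M_Je^{\mathrm i\zeta X}\preceq e^{1+L\zeta^2}M_J$.

Consider the entire matrix function
$$
Q(\zeta):=M_J^{-1/2}e^{-\mathrm i\zeta X}P_Je^{\mathrm i\zeta X}M_J^{-1/2}.
$$
On the real line, $\|e^{-L\zeta^2}Q(\zeta)\|\le9$. For $|\operatorname{Im}\zeta|\le1$, the entry bound on $P$ gives $\|Q(\zeta)\|\le5en/\eta$, and so $\|e^{-L\zeta^2}Q(\zeta)\|\le9e^{2L}$. The three-lines theorem yields $\|Q(\zeta)\|\le9e^3$ for $|\zeta|\le1/L$.

By the Schwarz lemma, $\|Q(\zeta)-Q(0)\|\le1/2$ for $|\zeta|\le1/(400L)$. Since $Q(0)\succeq I$, on this disc we have $\|Q(\zeta)^{-1}\|\le2$, and hence
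$$
\|e^{-\mathrm i\zeta X}P_J^{-1}e^{\mathrm i\zeta X}\|\le2/\eta .
$$
Taking $\zeta=\mathrm i/(400L)$ and $u$ in the direction of $x_i-x_j$ proves (12).

Let the $j$th column of a matrix $V$ be $P_J^{-1}e_j$, extended by zeros, where $J$ is the ball centered at $x_j$. For $i\in J$, we have $(PV)_{ij}=I_{ij}$. For $i\notin J$, use (12), the inequality $r^2/4\ge r-1$ and the triangle inequality to get
$$
|(PV)_{ij}|\le\frac{10en}\eta\,e^{-R/(400L)}=10e^{-4L}\le\frac1{2n}.
$$
Thus $\|PV-I\|\le1/2$, and $P$ is invertible for every $\lambda\in[0,1]$. It is positive definite at $\lambda=0$, and therefore also at $\lambda=1$. ∎

*Proof of Lemma 7.*

**Step 1: the rescaling.** Let $s:=3R$, and let $N(z)$ be a data point nearest to $z$. With $\xi$ standard Gaussian, define
$$
A(x):=\tfrac12\,\mathbb E\big[(x-N(x+s\xi))^\top U(x-N(x+s\xi))\big].
$$
This definition does not depend on the choice of origin. Place the origin at any data point. Then
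$$
\psi(x):=A(x)-\tfrac12x^\top Ux=-x^\top U\,\mathbb EN(x+s\xi)+\tfrac12\,\mathbb E\big[N(x+s\xi)^\top UN(x+s\xi)\big].
$$

For a power series $f(x)=\sum_k\langle f_k,x^{\otimes k}\rangle$ with symmetric coefficient tensors, put $\|f\|_*:=\sum_k\|f_k\|s^k$. All tensor norms are Hilbert–Schmidt norms. The norm $\|\cdot\|_*$ is submultiplicative, because symmetrization does not increase the norm of a tensor.

For a bounded scalar or vector function $\phi$, the Hermite expansion gives
$$
\mathbb E\phi(x+s\xi)=\mathbb E\big[\phi(s\xi)\,e^{\xi^\top x/s-\|x\|^2/(2s^2)}\big]=\sum_k\frac{\big\langle\mathbb E[\phi(s\xi)\otimes\mathrm{He}_k(\xi)],\,x^{\otimes k}\big\rangle}{k!\,s^k}.
$$
Bessel's inequality gives
$$
\sum_k\frac{\|\mathbb E[\phi(s\xi)\otimes\mathrm{He}_k(\xi)]\|^2}{k!}\le\mathbb E\|\phi(s\xi)\|^2 .
$$
By Cauchy–Schwarz, the series above has $\|\cdot\|_*$ norm at most $(e\,\mathbb E\|\phi(s\xi)\|^2)^{1/2}$.

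The point $N(s\xi)$ is at least as close to $s\xi$ as the origin is. Hence
$$
\|N(s\xi)\|\le2s\max_{i:\,x_i\ne0}\frac{|\xi^\top x_i|}{\|x_i\|},
$$
and so $\mathbb E\|N(s\xi)\|^4\lesssim s^4L^2$. Applying the preceding bound to the two terms of $\psi$ gives
$$
\|\psi\|_*\le\Lambda_0:=c_0s^2L=O(L^5)
$$
for a constant $c_0\ge1$. In particular $|A(0)|\le\Lambda_0$. Since the origin was an arbitrary data point, $|A(x_i)|\le\Lambda_0$ for all $i$.

**Step 2: comparison on a ball.** For complex $|\zeta|\le1/\Lambda_0$, define
$$
B(\zeta)_{ij}:=\exp\Big(\zeta A(x_i)+\zeta A(x_j)-\tfrac12(x_i-x_j)^\top(I+\zeta U)(x_i-x_j)\Big).
$$
Then $B(0)=K$ and $|B(\zeta)_{ij}|\le e^2e^{-r_{ij}^2/4}$.

Let $v$ be real and supported on a ball, and place the origin at the center of that ball. The function $f:=e^{\zeta\psi}$ has $\|f\|_*\le e$, and
$$
B(\zeta)_{ij}=f(x_i)f(x_j)\,e^{-\|x_i\|^2/2-\|x_j\|^2/2}\,e^{x_i^\top(I+\zeta U)x_j}.
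$$
Put
$$
m_k:=\sum_iv_ie^{-\|x_i\|^2/2}x_i^{\otimes k},\qquad\tilde m_k:=\sum_iv_if(x_i)e^{-\|x_i\|^2/2}x_i^{\otimes k}.
$$
Expanding the exponential and the series of $f$ gives
$$
v^\top Kv=\sum_k\frac{\|m_k\|^2}{k!},\qquad
|v^\top B(\zeta)v|\le\sum_k(1+|\zeta|)^k\frac{\|\tilde m_k\|^2}{k!},\qquad
\|\tilde m_k\|\le\sum_l\|f_l\|\,\|m_{k+l}\| .
$$

We bound $|v^\top B(\zeta)v|^{1/2}$ by Minkowski's inequality, splitting the terms according to $k+l$.

If $k+l\le s^2$, then $(1+|\zeta|)^k\le e$ and $(k+l)!/k!\le s^{2l}$. These terms contribute at most $\sqrt e\,\|f\|_*(v^\top Kv)^{1/2}$.

If $k+l>s^2$, then
$$
\|m_{k+l}\|\le\sqrt n\,\|v\|R^{k+l}\le\sqrt n\,\|v\|\,2^{-s^2}(2R)^ks^l .
$$
Using $1+|\zeta|\le2$, these terms contribute at most
$$
\sqrt n\,\|v\|\,\|f\|_*\,2^{-9R^2}e^{4R^2}\le\|f\|_*\sqrt\eta\,\|v\| .
$$
Together, the two bounds give $|v^\top B(\zeta)v|\le e^2(e+1)\,v^\top Mv\le28\,v^\top Mv$.

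**Step 3: conclusion.** Set $\Lambda:=62\Lambda_0$, so that $t\le1/\Lambda_0$. Apply the Schwarz lemma to $v^\top(B(\zeta)-K)v$ and to each entry of $B(\zeta)-K$. It shows that $(B(t)-K)/(29\Lambda_0t)$ satisfies the hypotheses of Proposition 10. Hence
$$
B(t)\preceq K+58\Lambda_0t\,M\preceq e^{60\Lambda_0t}M .
$$
Define $D_{ii}:=\exp(tA(x_i)-30\Lambda_0t)$. Then $DK'D=e^{-60\Lambda_0t}B(t)\preceq M$, and
$$
1\ge D_{ii}\ge1-31\Lambda_0t=1-\Lambda\delta .
$$
This proves the lemma. ∎
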